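\documentclass[reqno]{amsart}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{mathtools}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Thm}{T_{\mathrm{hm}}}
\DeclareMathOperator{\dbf}{dbf}
\DeclareMathOperator{\rbf}{rbf}

\title[A short analysis of cutting-plane schedulability tests]{A short primal
  analysis of cutting-plane algorithms for uniprocessor schedulability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  Singh showed that response time analysis and quick processor-demand analysis
  are suboptimal members of a family of cutting-plane algorithms for one integer
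  program. He also showed that the best member, CP-KERN, can be implemented
  within the worst-case time bound of these two tests. We give a short proof of
  his result under the original hypotheses: integral data and utilization at
  most one. One loop invariant shows that the linear relaxation, when feasible,
  has a componentwise least point, and that a simple scan finds it. It follows
  that, under a common stopping test, no member of the family needs fewer
  iterations than CP-KERN on any instance. The proof uses no linear programming
  theory, and the scan needs no sorting. For $n$ tasks whose workload functions
  have $N$ steps in total in the search interval, CP-KERN takes $\bigO(n(N+1))$
  arithmetic operations, or $\bigO(n + N\log n)$ with a heap.

  \smallskip
  \noindent\keywordsname: hard real-time scheduling, fixed priority, earliest
  deadline first, cutting planes, least elements, fixed-point iteration
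\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A system of hard real-time tasks is \emph{schedulable} if none of its tasks can
miss a deadline. On one preemptive processor, under FP (fixed-priority) or EDF
(earliest-deadline-first) scheduling, schedulability is decided by comparing a
step function with the identity on a bounded interval. The usual tests do this
by fixed-point iteration: RTA (response time analysis) for FP
systems~\citep{joseph1986, audsley1993}, and QPA (quick processor-demand
analysis) for EDF systems~\citep{zhang2009, zhang2013}.

\citet{singh2022} reduced both questions to one problem, \emph{the kernel}, on
which RTA and QPA become a single algorithm, FP-KERN\@. He formulated the kernel
as an integer program, IP-KERN, and introduced a family $\F$ of cutting-plane
algorithms for it. His main result has three parts.
\begin{description}
\item[Correctness] FP-KERN and a new algorithm, CP-KERN, belong to $\F$ and
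  solve the kernel (see Theorem~\ref{thm:correct}).
\item[Optimality] CP-KERN minimizes the number of iterations in $\F$, and
  FP-KERN does not (his Theorem~5.4; see Theorem~\ref{thm:opt}).
\item[Efficiency] Each relaxation of CP-KERN can be solved in strongly
  polynomial time, and the whole algorithm meets the worst-case bound for
  FP-KERN (his Theorem~5.10; see Theorem~\ref{thm:time}).
\end{description}

We prove all three parts for every instance of the kernel, whose definition
requires integral data and utilization at most one. Singh describes $\F$
informally. Our definition specifies how ties between optimal solutions are
broken and gives all members the same stopping test; Appendix~\ref{sec:family}
explains why both provisions are needed.

The only earlier proof that we know is Singh's. It dualizes the relaxation,
reads the dual as a parametric fractional knapsack problem, and splits that
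problem into $n$ linear programs, which are solved in three cases. It then shows
that the resulting sequence of candidate values is unimodal, and recovers the
primal solution by complementary slackness. This takes six lemmas and a
corollary. Optimality is argued briefly, from the fact that CP-KERN uses the
tightest relaxation.

We replace this chain by Lemma~\ref{lem:scan}, whose proof is one loop
invariant. The lemma solves the relaxation, and it also shows that the solution
lies below every other point of the relaxation in every coordinate. That
property lets us compare two algorithms even after they have added different
cuts, a step that the original optimality argument leaves out. The running time
then follows by counting.

The ingredients have a history. Polyhedra with least elements were studied by
\citet{cottle1972}. Our scan is a one-dimensional form of the method of
\citet{chandrasekaran1970}, in which a set of active constraints only grows, and
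it is related to breakpoint searches for continuous knapsack
problems~\citep{kiwiel2008}. For rounding algorithms on integer programs of this
kind, see \citet{chandrasekaran1984}. In real-time scheduling, replacing some
ceilings by linear lower bounds is a known way to speed up
RTA~\citep{sjodin1998, lu2006, davis2008}.\footnote{For harmonic periods,
  \citet[Eq.~(9)]{nguyen2019} use an update much like that of
  Algorithm~\ref{alg:scan}, with tasks moving out of the linearized set rather
  than into it. \citet{deppert2022} connect response times to integer
  programming in another way, through the mixing set problem.} The kernel, the
family, the cuts and the keys $y_j$ used below are Singh's. Our contribution is
the shorter analysis and the implementations that it suggests.

\subsection{Practical concerns: running time}

As in the original work, running time is the number of arithmetic operations.
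Suppose that the search interval is $[a,b]$ and that the $n$ periods have
harmonic mean $\Thm$. Singh estimates the number $N$ of steps in the interval as
$(b-a)n/\Thm$, and so states the running time as $\bigO((b-a)n^2/\Thm)$. An
additive term must be understood, since this expression vanishes when $a=b$ and
his implementation begins with a sort. We work with the exact value of $N$. With
a heap we obtain\footnote{We write $\log n$ for $\max\{1,\log_2 n\}$ and $[n]$
  for $\{1,\dots,n\}$. Inequalities, maxima and ceilings of vectors are
  componentwise.}
\[
  \bigO\left(n\log n + \frac{(b-a)\,n\log n}{\Thm}\right).
\]
The first term is the cost of that initial sort, and the second replaces a
factor $n$ in his bound by $\log n$. We make no claim about measured running
times.

\section{System Models}
\label{sec:models}

Each sporadic task $j \in [n]$ has an execution time $C_j$, a period $T_j$, a
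relative deadline $D_j$ and a release jitter $J_j$, all integral. Its
utilization is $U_j = C_j/T_j$. We assume that $\sum_j U_j \le 1$, since the
system is otherwise unschedulable. The two conditions below motivate the kernel;
they are used only in Section~\ref{sec:impl}.

\subsection{FP schedulability and RTA}

Let the tasks be indexed from highest to lowest priority, with $D_j \le T_j$ for
all $j$. If tasks $1,\dots,n-1$ meet their deadlines, then task $n$ meets its
deadlines exactly when some integer $t \in [1, D_n-J_n]$ satisfies
\begin{equation}
  \label{eq:fp}
  \rbf(t) \coloneqq \sum_{j \in [n]} C_j \ceil*{\frac{t+J_j}{T_j}} \le t
\end{equation}
\citep{joseph1986, audsley1993}. RTA finds the least such $t$ by iterating
$t \gets \rbf(t)$.

\subsection{EDF schedulability and QPA}

Let the deadlines be arbitrary, and put $\hat{D}_j = D_j - J_j$. For a suitable
integral horizon $L$, a deadline can be missed exactly when some integer
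$t \in [\min_j \hat{D}_j, L)$ satisfies
\begin{equation}
  \label{eq:edf}
  \dbf(t) \coloneqq \sum_{j:\, \hat{D}_j - T_j \le t} C_j
  \left\lfloor \frac{t + T_j - \hat{D}_j}{T_j} \right\rfloor > t
\end{equation}
\citep{baruah1990, zhang2013}. For integral data, QPA finds the greatest such
$t$ by iterating $t \gets \dbf(t) - 1$.

\section{The Kernel}
\label{sec:kern}

An instance of the kernel consists of $C,T \in \Z_{>0}^n$, $\alpha \in \Z^n$ and
$\beta,a,b \in \Z$, where the ratios $U_j = C_j/T_j$ satisfy $\sum_j U_j \le 1$.
Define the nondecreasing functions
\[
  h_j(t) = \frac{t+\alpha_j}{T_j}, \qquad h = (h_1,\dots,h_n), \qquad
  \phi(t) = \beta + C\cdot\ceil{h(t)}.
\]
The problem is to find the least integer $t \in [a,b]$ with $\phi(t) \le t$, or
to report that there is none.

The answer is immediate if $n=0$, if $a>b$, or if $\phi(a) \le a$. Every
algorithm is understood to dispose of these cases first, so we assume that
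\[
  n \ge 1, \qquad a \le b, \qquad \phi(a) > a.
\]
The total number of steps that the ceilings take between $a$ and $b$ is
\begin{equation}
  \label{eq:N}
  N = \sum_{j \in [n]} \bigl(\ceil{h_j(b)} - \ceil{h_j(a)}\bigr)
  \le \sum_{j \in [n]} \Bigl(1 + \frac{b-a}{T_j}\Bigr)
  = n + \frac{(b-a)n}{\Thm}.
\end{equation}

\subsection{IP-KERN and its cutting-plane algorithms}
\label{sec:algs}

IP-KERN asks for the minimum of $t$ over $(t,x) \in \Z\times\Z^n$ subject to
\begin{equation}
  \label{eq:ip}
  a \le t \le b, \qquad t \ge \beta + C\cdot x, \qquad x \ge h(t), \qquad
  x \ge \ell.
\end{equation}
The integral vector $\ell$ stores the cuts. Its initial value is $\ceil{h(a)}$,
for which the last constraint is redundant. By a \emph{feasible point} we always
mean an integral solution of~\eqref{eq:ip} for this initial value. The best
choice of $x$ for a given $t$ is $\ceil{h(t)}$, so the kernel asks for the least
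$t$ that occurs in a feasible point.

The two algorithms of interest \citep[Algorithms~4 and~3]{singh2022} repeat the
following steps.
\begin{description}
\item[FP-KERN] Compute $t = \beta + C\cdot\ell$, and set
  $\ell \gets \ceil{h(t)}$.
\item[CP-KERN] Find a point $(t,x)$ that minimizes $t$ over
  \[
    P(\ell) = \{(t,x) \in \R\times\R^n \mid
    t \ge \beta + C\cdot x,\ x \ge h(t),\ x \ge \ell\},
  \]
  and set $\ell \gets \ceil{x}$. If $P(\ell)$ is empty, return ``infeasible''.
\end{description}
Both return ``infeasible'' if $t>b$, and otherwise return $t$ when an update
leaves $\ell$ unchanged. The values of $t$ in FP-KERN are
$\phi(a), \phi(\phi(a)), \dotsc$, so FP-KERN is fixed-point iteration.

An algorithm belongs to the family $\F$ if it starts from $\ell = \ceil{h(a)}$
and each of its iterations has the following form.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \emph{Relax.} Let $R$ be the set of real solutions of any chosen
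  subset of the scalar constraints in~\eqref{eq:ip}. Compute a pair $(t,x)$ that
  is componentwise at most every point of $R$; entries $-\infty$ are allowed.
  Return ``infeasible'' if $R$ is empty or $t>b$.
\item\label{F2} \emph{Test.} Return $t$ if $(t,\ell)$ is a feasible point.
\item\label{F3} \emph{Cut.} Replace $\ell$ by an integral vector between $\ell$
  and $\ceil{\max\{\ell, x, h(t)\}}$.
\end{enumerate}
The choices may change from one iteration to the next. The optimal solution of
the relaxation, with ties broken downward, is an admissible choice in~\ref{F1}
(see Appendix~\ref{sec:family}).

\subsection{A direct method for solving the relaxation}
\label{sec:scan}

Fix $\ell$, and let $y_j = T_j\ell_j - \alpha_j$ be the time at which $h_j$
reaches $\ell_j$. In $P(\ell)$, coordinate $j$ has two lower bounds. Using the
bound $h_j$ for the indices in a set $S \subseteq [n]$, and the bound $\ell_j$
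for the others, we see that every $(s,u) \in P(\ell)$ satisfies
\begin{equation}
  \label{eq:valid}
  s \ge g_S(s) \coloneqq \beta + C\cdot\ell + \sum_{j \in S} U_j (s - y_j).
\end{equation}
Algorithm~\ref{alg:scan} keeps $t$ equal to the fixed point of $g_S$. It adds an
index to $S$ whenever $h_j(t)$ is the larger of that index's two bounds.

\begin{algorithm}[ht]
  \caption{The scan, which minimizes $t$ over $P(\ell)$.}
  \label{alg:scan}
  \begin{algorithmic}[1]
    \State $(S,q,t) \gets (\emptyset,\ 1,\ \beta + C\cdot\ell)$
    \While{some $j \notin S$ has $y_j < t$}
      \State Insert any such $j$ into $S$, and set $q \gets q - U_j$.
      \State \textbf{if} $q = 0$ \textbf{then return} ``empty''
      \State $t \gets t + U_j(t - y_j)/q$
    \EndWhile
    \State \Return $(t,S)$
  \end{algorithmic}
\end{algorithm}

\begin{lem}
  \label{lem:scan}
  The scan never decreases $t$. If it returns ``empty'', then $P(\ell)$ is
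  empty. If it returns $(t,S)$, then $S = \{j \mid h_j(t) > \ell_j\}$, and with
  $x = \max\{\ell, h(t)\}$ we have $t = \beta + C\cdot x$. In this case $(t,x)$
  is the componentwise least point of $P(\ell)$, and it is the only point of
  $P(\ell)$ that minimizes the first coordinate.
\end{lem}
\begin{proof}
  The loop runs at most $n$ times and maintains the invariant
  \begin{equation}
    \label{eq:inv}
    q > 0, \qquad y_j < t \ \text{ for all } j \in S, \qquad
    s - g_S(s) = q(s-t) \ \text{ for all } s \in \R.
  \end{equation}
  This holds at the start. Suppose that $j$ is inserted. The new value
  $q' = q - U_j = 1 - \sum_{i \in S\cup\{j\}} U_i$ is nonnegative, and
  \[
    s - g_{S\cup\{j\}}(s) = q(s-t) - U_j(s-y_j) = q'(s-t) - U_j(t-y_j).
  \]
  If $q'=0$, this is a negative constant, so $P(\ell)$ is empty
  by~\eqref{eq:valid}. Otherwise it equals $q'(s-t')$, where
  $t' = t + U_j(t-y_j)/q' > t$, and the invariant is preserved.

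  When the loop ends, $S = \{j \mid y_j < t\} = \{j \mid h_j(t) > \ell_j\}$.
  Hence $\beta + C\cdot x = g_S(t) = t$, and $(t,x) \in P(\ell)$. Any
  $(s,u) \in P(\ell)$ has $s \ge t$ by~\eqref{eq:valid} and~\eqref{eq:inv}, and
  therefore $u \ge \max\{\ell, h(s)\} \ge x$. If $s=t$, then also
  $C\cdot u \le t - \beta = C\cdot x$, so $u = x$.
\end{proof}

\subsection{Comparing the algorithms}
\label{sec:comp}

We check that the cuts are valid, and then compare iteration counts.

\begin{thm}
  \label{thm:correct}
  Every answer returned by an algorithm in $\F$ is correct. FP-KERN and CP-KERN
  belong to $\F$ and stop within $N+1$ iterations.
\end{thm}
\begin{proof}
  In each iteration of an algorithm in $\F$,
  \begin{equation}
    \label{eq:safe}
    \text{every feasible point $(s,u)$ satisfies $u \ge \ell$ and
      $(s,u) \ge (t,x)$.}
  \end{equation}
  Indeed, $u \ge \ell$ holds initially. Whenever it holds, $(s,u)$ lies in $R$,
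  which gives the second inequality. Then $u \ge \max\{\ell,x,h(t)\}$, and $u$
  is integral, so $u \ge \ell$ still holds after~\ref{F3}. Both kinds of answer
  are therefore correct.

  For CP-KERN, Lemma~\ref{lem:scan} verifies~\ref{F1}. For FP-KERN, keep only
  the constraints $t \ge \beta + C\cdot x$ and $x \ge \ell$, whose least
  solution is $(t,x) = (\beta + C\cdot\ell, \ell)$. Both algorithms update
  $\ell$ to $\ceil{\max\{\ell,h(t)\}}$, as~\ref{F3} allows; for FP-KERN this is
  because $a < \phi(a) \le \phi(\phi(a)) \le \dotsb$. Both also have
  \begin{equation}
    \label{eq:both}
    \ell \le x \le \max\{\ell, h(t)\}, \qquad
    t = \beta + C\cdot x \ge \phi(a) > a.
  \end{equation}
  Let $t \le b$. The update leaves $\ell$ unchanged exactly when
  $h(t) \le \ell$. In that case~\eqref{eq:both} gives $x = \ell$ and shows that
  $(t,\ell)$ is a feasible point; in the other case $(t,\ell)$
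  violates~\eqref{eq:ip}. So the stopping test is~\ref{F2}. Finally, every
  iteration but the last raises $\ell$, which stays between $\ceil{h(a)}$ and
  $\ceil{h(b)}$.
\end{proof}

\begin{thm}
  \label{thm:opt}
  On every instance of the kernel, CP-KERN performs no more iterations than any
  algorithm in $\F$. For every integer $m \ge 2$ there is an instance on which
  CP-KERN performs $2$ iterations and FP-KERN performs $m$.
\end{thm}
\begin{proof}
  Run CP-KERN alongside an algorithm $A \in \F$, and mark the variables of $A$
  with primes. Initially $\ell' = \ell$. Consider an iteration that starts with
  $\ell' \le \ell$ and in which CP-KERN does not stop. We show that $A$ does not
  stop either, and that $\ell' \le \ell$ persists.

  The point $(t,x)$ of CP-KERN lies in $P(\ell) \subseteq P(\ell')$ and has
  $a < t \le b$. It therefore lies in $R'$, whichever constraints $A$ keeps.
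  Hence $(t',x') \le (t,x)$, and $A$ does not stop in~\ref{F1}. If $(t',\ell')$
  were a feasible point, then~\eqref{eq:safe} for CP-KERN would give
  $(t',\ell') \ge (t,\ell)$. The two pairs would be equal, and CP-KERN would
  have stopped. So $A$ does not stop in~\ref{F2}. Lastly,
  \[
    \max\{\ell',x',h(t')\} \le \max\{\ell,x,h(t)\} = x,
  \]
  so $\ell' \le \ell$ holds after the cuts.

  For the second claim, take $n=1$, $C_1 = m-1$, $T_1 = \beta = m$,
  $\alpha_1 = 0$ and $[a,b] = [1,m^2]$. Initially $\ell = 1$. In FP-KERN we have
  $h(t) = \ell + 1 - \ell/m$, so the iterations start with $\ell = 1,2,\dots,m$
  in turn. The first relaxation of CP-KERN has the solution $(t,x) = (m^2,m)$,
  and its second iteration stops.
\end{proof}

\subsection{The running time of CP-KERN}
\label{sec:time}

By Lemma~\ref{lem:scan}, the coordinates of $\ell$ that CP-KERN raises are
exactly those in $S$, and a scan can be abandoned once $t$ exceeds $b$. Thus
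Algorithm~\ref{alg:cp} implements CP-KERN, iteration for iteration.

\begin{algorithm}[ht]
  \caption{CP-KERN, using the scan.}
  \label{alg:cp}
  \begin{algorithmic}[1]
    \State Set $\ell \gets \ceil{h(a)}$, and store $y$ and $\beta + C\cdot\ell$.
    \Loop
      \State Run the scan, abandoning it as soon as $t > b$.
      \State \textbf{if} it is abandoned or returns ``empty''
        \textbf{then return} ``infeasible''
      \State \textbf{if} $S = \emptyset$ \textbf{then return} $t$
      \State For each $j \in S$, set $\ell_j \gets \ceil{h_j(t)}$ and adjust
        $y_j$ and $\beta + C\cdot\ell$.
    \EndLoop
  \end{algorithmic}
\end{algorithm}

\begin{thm}
  \label{thm:time}
  The scan is strongly polynomial. CP-KERN (Algorithm~\ref{alg:cp}) solves the
  kernel in $\bigO(n(N+1))$ time if the scan finds each index by linear search.
  If it uses a binary heap, the time is $\bigO(n + N\log n)$, which is
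  \[
    \bigO\left(\Bigl(1 + \frac{b-a}{\Thm}\Bigr)\, n\log n\right).
  \]
\end{thm}
\begin{proof}
  A scan takes $\bigO(n^2)$ operations. Its numbers have polynomial size,
  because $q = 1 - \sum_{j\in S} U_j$ and $t = g_S(0)/q$ by~\eqref{eq:inv}.

  Charge each insertion of an index $j$ to the pair $(j,\ell_j)$. At that moment
  $y_j < t \le b$, so $\ceil{h_j(a)} \le \ell_j < \ceil{h_j(b)}$. There are $N$
  such pairs. None is charged twice, because after the scan either $\ell_j$ is
  raised or the algorithm stops. The whole run therefore has at most $N$
  insertions and $N+1$ scans, and hence at most $2N+1$ searches for an index.
  The other work is $\bigO(n)$ at the start and $\bigO(1)$ per insertion or
  scan. This proves the first bound.

  For the second, keep the indices outside $S$ in a min-heap with keys $y_j$.
  Building it takes $\bigO(n)$ time, and a search inspects only its minimum. An
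  index inserted into $S$ is removed from the heap and later put back with its
  new key, at a cost of $\bigO(\log n)$. Inequality~\eqref{eq:N} gives the last
  expression.
\end{proof}

\subsection{Implications for FP and EDF schedulability}
\label{sec:impl}

We recall Singh's reductions. Condition~\eqref{eq:fp} is the kernel with
$(\alpha,\beta,a,b) = (J,0,1,D_n-J_n)$, and FP-KERN is then RTA\@. Taking $b$ to
be the hyperperiod instead gives his computation of the busy-period bound.

For Condition~\eqref{eq:edf}, cut the interval at the points $\hat{D}_j - T_j$.
The smallest of these points precedes the interval, so there are at most $n$
pieces. On a piece $[c,d)$ the sum in $\dbf$ runs over a fixed set of tasks.
Form the kernel on these tasks with $\alpha_j = \hat{D}_j - T_j$, $\beta = 1$
and $[a,b] = [1-d,-c]$. Then $\phi(-t) = 1 - \dbf(t)$ on the piece. So for
integral $t$, Condition~\eqref{eq:edf} says that $\phi(-t) \le -t$, and FP-KERN
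is QPA with the sign of time reversed. Theorems~\ref{thm:correct}
and~\ref{thm:opt} now give the following.

\begin{cor}
  For systems with integral parameters and utilization at most one, CP-KERN
  decides Condition~\eqref{eq:fp} in no more iterations than RTA\@. On each
  piece, it decides Condition~\eqref{eq:edf} in no more iterations than QPA
  started at the end of that piece.
\end{cor}

In each case the running time is given by Theorem~\ref{thm:time}.

\section{Conclusion}

The analysis of CP-KERN rests on one fact: a feasible relaxation has a least
point, which can be reached from below by linearizing one task at a time. Since
this point belongs to every competing relaxation, no competitor in $\F$ can pass
it. Since every linearized task receives a cut unless the algorithm stops, the
cuts pay for the work. These conclusions concern $\F$ only; they say nothing
about tests that branch or use other kinds of cuts.

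\appendix

\section{On the definition of the family}
\label{sec:family}

The two appendices match our statements with those of \citet{singh2022}; the
proofs above do not depend on them. In his description, a member of $\F$ drops
integrality and possibly some constraints, solves the relaxation, and rounds the
optimal values of $x$ up. Three points need to be made precise.

\subsection*{The optimal solution}
Each constraint in~\eqref{eq:ip} says that a variable or a constant is at least
a nondecreasing function of the variables. Such a constraint is preserved by
componentwise minima. So the minimum of an optimal solution and any point of $R$
is again an optimal solution. It follows that the componentwise infimum of the
optimal solutions lies below all of $R$, as~\ref{F1} requires. In particular, a
unique optimal solution is always admissible.

Ties cannot be broken arbitrarily. If only $t \ge \beta + C\cdot x$ is dropped,
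then $(a,x)$ is optimal for every $x \ge \ell$. Rounding an arbitrary such $x$
could cut off all feasible points, or could simply guess the answer.

\subsection*{The cuts}
The relaxation of FP-KERN has $x=\ell$ at its optimum, so rounding $x$ alone
would make no progress. Singh's listing of FP-KERN rounds $h(t)$ instead.
Step~\ref{F3} permits either rule, or both together, so Theorem~\ref{thm:opt}
covers each reading.

\subsection*{The stopping test}
Test~\ref{F2} is the one in Singh's listings, as shown in
Theorem~\ref{thm:correct}. The textbook alternative stops when $(t,x)$ is a
feasible point. It can save CP-KERN its last iteration, so a comparison must use
the same test on both sides. CP-KERN is optimal under this test too. In the
proof of Theorem~\ref{thm:opt}, if $(t',x')$ were a feasible point,
then~\eqref{eq:safe} would give $(t',x') \ge (t,x)$. The two points would be
equal, and CP-KERN would have stopped.

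\section{The closed form and the sorted implementation}
\label{sec:closed}

Lemma~\ref{lem:scan} also yields Singh's formula for the relaxation (his
Theorem~5.9). Number the indices so that $y_1 \ge \dots \ge y_n$. For
$0 \le k \le n$ let $S_k = \{k+1,\dots,n\}$, and put
\[
  f(k) = \frac{g_{S_k}(0)}{1 - \sum_{j > k} U_j}
\]
whenever the denominator is positive.

\begin{cor}
  $P(\ell)$ is empty if and only if $\sum_j U_j = 1$ and
  $\beta + U\cdot\alpha > 0$. Otherwise, the minimum of $t$ over $P(\ell)$ is
  $\max f$.
\end{cor}
\begin{proof}
  If $\sum_j U_j = 1$, then $s - g_{[n]}(s)$ is the constant
  $-(\beta + U\cdot\alpha)$. If this constant is negative, $P(\ell)$ is empty
  by~\eqref{eq:valid}. Conversely, if $P(\ell)$ is empty, then the scan reaches
  $q=0$. This forces $S=[n]$ and $\sum_j U_j = 1$, and the proof of
  Lemma~\ref{lem:scan} shows that the constant is negative.

  If $P(\ell)$ is not empty, every $f(k)$ is a lower bound on $t$
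  by~\eqref{eq:valid}. The final set $S = \{j \mid y_j < t\}$ is some $S_k$, and
  for that $k$ we have $t = f(k)$ by~\eqref{eq:inv}.
\end{proof}

Singh's detailed implementation (his Algorithm~5) tests this emptiness condition
in advance. Its inner loop is then the scan, with the smallest key $y_j$ always
chosen and with $qt$ stored in place of $t$. Lemma~\ref{lem:scan} therefore
proves it correct as well. It sorts once at the start. After each scan but the
last, it sorts the nonempty set $S$ and merges it with the other indices in
$\bigO(n|S|)$ time. The sizes of these sets sum to at most $N$, and the last
scan takes $\bigO(n)$ time. Its running time is thus $\bigO(n\log n + nN)$.

\end{document}
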